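# Trust Horizons: Coordinate-Wise Sign Agreement Determines the Critical Batch Size of Distributed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Cautious optimizers, MGUP and FedACT use agreement with the latest stochastic gradient to decide which coordinates of an update to trust. We determine how much parallelism this principle allows. An optimizer has ***trust horizon*** $H$ if, apart from a small total distance, it never moves a coordinate against all the stochastic gradients of the last $H$ rounds. Consider $L$-smooth convex problems with gradient variance $\sigma^2$, initial distance $R$ and accuracy $\varepsilon$. We prove that the largest number of clients that such an optimizer can use with linear speedup is
$$\Theta\Big(\min\big\{H,\sqrt{LR^2/\varepsilon}\big\}\cdot\frac{\sigma^2}{L\varepsilon}\Big).$$
The lower bound allows randomization, unlimited memory, arbitrary adaptive per-coordinate step sizes and an arbitrary output. Hard sign masks therefore reduce the worst-case critical batch size of every momentum method to at most that of plain SGD. Adam with fixed $\beta_1^2<\beta_2$ and polynomially bounded learning rates gains at most a logarithmic factor. In contrast, any modulation whose gains lie between two positive constants is compatible with the optimal accelerated rate up to a logarithm.

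## 1 Introduction

Adding clients reduces the number of communication rounds proportionally, but only up to a *critical batch size* (McCandlish et al. 2018; Shallue et al. 2019). On smooth convex problems, minibatch SGD keeps this linear speedup up to about $\sigma^2/(L\varepsilon)$ gradients per round (Dekel et al. 2012). Accelerated methods extend the range by a factor of $\sqrt{LR^2/\varepsilon}$ (Cotter et al. 2011; Lan 2012).

Several recent optimizers filter a momentum update $u$ through the score $u\odot g$, where $g$ is the current stochastic gradient. Cautious optimizers delete the coordinates with nonpositive score (Liang et al. 2024). MGUP amplifies the highest-scoring coordinates and attenuates the others (Chang and Yuan 2025). FedACT applies this rule on each client to a globally corrected direction, and reports that soft attenuation usually outperforms deletion (Li et al. 2026). Its convergence theorem reaches stationarity only as the correction and the modulation vanish, and it shows no speedup in the number of clients.

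These designs treat disagreement with recent gradients as evidence that a coordinate is unreliable. We ask: ***can an optimizer that follows this principle still obtain the parallel benefit of momentum?***

Analyzing a single algorithm cannot settle this. A sign constraint leaves every magnitude free, and step sizes alone can accelerate gradient descent (Altschuler and Parrilo 2025). An optimizer can also store a rejected update and apply it when the sign becomes favorable. We therefore prove a lower bound for all algorithms, in terms of how far they move against recent gradients.

Our contributions are as follows.

- **A lower bound for every optimizer with trust horizon $H$.** If the number of clients exceeds $H\sigma^2/(L\varepsilon)$ by a factor $r$, the number of gradients needed exceeds the statistical optimum by $\Omega(\sqrt{r/\log 2r})$. This holds even if the optimizer is also told the exact gradient (Theorem 1).
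- **The critical batch size at every horizon.** A restarted accelerated method matches the threshold up to constants (Theorem 2, Corollary 1). The lower bound also limits Adam, MGUP and single-step FedACT through the rate at which they forget (Corollary 2).
- **A separation between hard and soft modulation.** For any gains in a fixed interval $[\gamma,\alpha]$ with $\gamma>0$, a method that re-proposes the unapplied part of its update attains the optimal rate up to a logarithm (Theorem 3).

## 2 Related Work

**Coordinate-Wise Trust Modulation.** Liang et al. (2024) prove that cautious masking preserves continuous-time Lyapunov functions and improves the one-step decrease for small steps. They leave its effect on convergence rates open. Chang and Yuan (2025) and Li et al. (2026) prove upper bounds for their own update rules. Our lower bound concerns the design principle and does not depend on the base optimizer.

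**Limits of Step-Size Acceleration.** Without noise, predetermined scalar step sizes cannot attain Nesterov's rate (Ma and Chen 2026), and the silver exponent is optimal for them (Ye and Liu 2026; Jeong and Hong 2026). Adaptive rules can do better (arXiv:2612.38130). With noise, Grimmer and Shen (2026) give exact worst-case bounds for SGD. The closest result to ours is arXiv:2612.38556, which determines the last-iterate complexity of SGD over all predetermined nonnegative scalar schedules. That bound is sharp for its class. Ours covers adaptive and per-coordinate steps, masked momentum, momentum of any given horizon, and arbitrary outputs.

**Momentum and Batch Size.** The effect of momentum and normalization on batch size has been computed for particular algorithms on quadratic and related models (Zhang et al. 2019; Everett and Paquette 2026; Morwani et al. 2026; Wang et al. 2026). Corollary 1 is a minimax statement over algorithms.

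**Techniques.** We use the hidden-direction chains of Nemirovski (1994) and Woodworth and Srebro (2016), local smoothing as in Guzmán and Nemirovski (2015), and a rarely informative oracle as in Arjevani et al. (2023). The new ingredient is a chain that stays hidden only because the optimizer moves coordinates unevenly. Our upper bounds are short adaptations of Lan (2012). Theorem 3 also uses the idea of error feedback (Seide et al. 2014).

## 3 Motivation: From Sign Agreement to Lost Parallelism

This section is informal, and the proofs do not rely on it. Take $R$ and $\varepsilon$ to be of order one.

**Observation 1: Bounded variance does not protect signs.** Suppose that the true gradient has unit norm and asks for all coordinates to increase. An unbiased estimate with variance $m$ can show the correct sign on a random $1/m$ fraction of the coordinates and the wrong sign on the rest. With $S$ clients and a window of $H$ rounds, the same effect is available with $m\approx\sigma^2/(SH)$.

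**Observation 2: Trusted progress is uneven.** To raise the mean coordinate by $\nu$, the optimizer must raise the trusted subset by $m\nu$. A convex objective can detect this lead, and can withhold further useful gradients until the lead has been dealt with.

**Observation 3: Uneven progress hides information.** A classical $L$-smooth hard function reveals one of $K$ hidden directions per query. This requires a gap $\delta\approx K/L$ between consecutive pieces. The gaps must sum to $O(1)$, so $K\approx\sqrt L$. If the optimizer's own lead supplies the gap, the built-in gaps need only be $\nu\approx\delta/m$. The condition $K\nu\lesssim1$ then permits $K\approx\sqrt{Lm}$.

## 4 Methodology: Trust Horizons

### 4.1 Distributed Optimization with a Shared Iterate

We minimize a convex, $L$-smooth function $f$ that has a minimizer $x^\star$ with $\|x^\star\|\le R$. The first iterate is $x_1=0$. In round $t=1,\dots,T$, the server broadcasts $x_t$, and $S$ clients return $g_{1,t},\dots,g_{S,t}$.

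**Assumption 1 (Stochastic gradients).** Conditionally on the past and on the oracle's internal state, the vectors $g_{1,t},\dots,g_{S,t}$ are independent and identically distributed, with
$$\mathbb E\,g_{i,t}=\nabla f(x_t),\qquad \mathbb E\|g_{i,t}-\nabla f(x_t)\|^2\le\sigma^2 .$$

Here $\sigma^2>0$ includes both local noise and the heterogeneity of sampled clients. An *instance* is such a function together with such an oracle. An *algorithm* chooses each iterate, and a final output $\hat x$, as any measurable function of its observations and its random seed. We write
$$\kappa=\frac{LR^2}{\varepsilon},\qquad \mu=\frac{\sigma^2R^2}{S\varepsilon^2},\qquad S_0=\frac{\sigma^2}{L\varepsilon}.$$
Without further restrictions, the optimal number of rounds is $\Theta(\sqrt\kappa+\mu)$ (Nemirovski and Yudin 1983; Lan 2012). *Linear speedup* means $T=O(\mu)$.

### 4.2 Untrusted Distance

Let $p_t=x_t-x_{t+1}$. Coordinate $j$ is *$H$-untrusted* in round $t$ if
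$$p_{t,j}\,(g_{i,t'})_j<0\quad\text{for all clients } i\text{ and all }\max\{1,t-H+1\}\le t'\le t .$$
Let $p_t^{\rm un}$ be the restriction of $p_t$ to these coordinates, and define
$$U_H=\sum_{t<T}\|p_t^{\rm un}\|.$$
An algorithm has **trust horizon $H$** if $U_H\le R/128$ almost surely on every instance. Thus a single agreeing client in the window permits a move of any size, and the output is unconstrained.

**Special cases.** Without weight decay, $U_1=0$ for SGD with any nonnegative diagonal step sizes, including AdaGrad, RMSProp and signSGD. The same holds for every cautious optimizer, whether the server applies the mask or each client applies it before averaging. If each $p_t$ is a nonnegative combination of the gradients of the last $H$ rounds, then $U_H=0$.

### 4.3 Two Algorithms

Both algorithms use the following accelerated recursion. Fix a closed convex set $Q$, a parameter $\beta\ge4L$ and a point $\bar v_0=v_0\in Q$. With $\theta_k=2/(k+1)$, set
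$$
\begin{aligned}
w_k&=(1-\theta_k)\bar v_{k-1}+\theta_kv_{k-1},\\
v_k&=\operatorname{Proj}_Q\big(v_{k-1}-kG_k/\beta\big),\\
\bar v_k&=(1-\theta_k)\bar v_{k-1}+\theta_kv_k ,
\end{aligned}\tag{1}
$$
where $G_k$ estimates $\nabla f(w_k)$.

**Algorithm 1 (Momentum with horizon $H$).**

1. Split the rounds into blocks of length $H$. Let $Q$ be the whole space, and start at $v_0=0$.
2. In each block, run (1) for $k=1,\dots,H$. Broadcast $w_k$ and let $G_k$ be the mean client gradient.
3. Start the next block from $v_H$. Output the average of the points $\bar v_H$ over all blocks.

The second algorithm moves only through a modulator. The server proposes $u_t$, each client chooses gains $\phi_{i,t}$ with entries in $[\gamma,\alpha]$, and
$$x_{t+1}=x_t-\frac1S\sum_{i=1}^S\phi_{i,t}\odot u_t .\tag{2}$$
The gains may depend arbitrarily on everything observed so far. FedACT's top-$\tau$ rule is one example, with $\gamma=\tau$ and $\alpha=1/\tau$.

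**Algorithm 2 (Acceleration through soft modulation).**

1. Let $Q$ be the ball of radius $R$ about $v_0=0$, and run (1) for $k=1,\dots,J$.
2. To form $G_k$, perform $2n$ rounds of (2) with $u_t=(x_t-w_k)/\alpha$. Average the gradients of the last $n$ of these rounds.
3. Output $\bar v_J$.

## 5 Convergence Analysis

Full proofs are in Appendices A–C. Define
$$r=\frac{S}{HS_0}=\frac{\kappa}{H\mu}.$$

**Theorem 1 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $H,S,T\ge1$ be integers, and suppose that either*

1. *$T\le c\sqrt\kappa$, or*
2. *$r\ge1$ and $T\le c\,\mu\sqrt{r/\ln(2r)}$.*

*Then there is a dimension at most $\kappa^{16}$ in which, for every algorithm, some instance satisfies*
$$\Pr\Big[f(\hat x)-f(x^\star)>\varepsilon\ \text{ or }\ U_H>R/128\Big]\ge\frac34 .$$
*This remains true if the algorithm also observes $f(x_t)$ and $\nabla f(x_t)$. For $H=1$, the oracle keeps no state between rounds.*

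Part 1 is classical and is included for completeness. Part 2 is the main result. Since $\mu\sqrt r=\sqrt{\kappa\mu/H}$, it adds a term to the usual complexity that couples curvature with noise. For example, take $\mu=\sqrt\kappa$. Accelerated SGD needs $O(\kappa^{1/2})$ rounds, while every algorithm with trust horizon one needs $\Omega(\kappa^{3/4}/\sqrt{\log\kappa})$.

**Theorem 2 (Upper bound at horizon $H$).** *Let $T$ be a multiple of $H$, and set $\beta=4L+H\sigma\sqrt{T/S}/R$. Algorithm 1 has $U_H=0$ and*
$$\mathbb Ef(\hat x)-f(x^\star)\le\frac{4LR^2}{HT}+\frac{3\sigma R}{\sqrt{ST}} .$$

Fix a sufficiently large absolute constant $C_0$. Let $S_{\rm crit}(H)$ be the largest $S$ for which, in every dimension, some algorithm with trust horizon $H$ and $1\le T\le C_0\mu$ reaches error $\varepsilon$ with probability at least $2/3$ on every instance.

**Corollary 1 (Critical batch size).** *If $\kappa\ge1$ and $S_0\ge1$, then for every $H\ge1$,*
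$$S_{\rm crit}(H)=\Theta\big(\min\{H,\sqrt\kappa\}\,S_0\big).$$

In particular, $S_{\rm crit}(1)=\Theta(S_0)$, which plain SGD already attains. To multiply the critical batch size by a large factor $H$, an optimizer must on some instance travel a distance $\Omega(R)$ against signs on which all clients have agreed for $\Omega(H)$ consecutive rounds.

Because Theorem 1 tolerates some untrusted movement, it also applies to exponential averages.

**Corollary 2 (Optimizers that forget).** *Consider either of the following methods, without weight decay, with $\beta_2<1$, learning rates in $[0,\eta]$, and arbitrary coordinate gains in $[0,\alpha]$:*

- *Adam (Kingma and Ba 2015) on the mean client gradient, with $b=\beta_1/\sqrt{\beta_2}$;*
- *FedACT with one local step and correction weight $\rho$, with $b=\alpha\rho$.*

*Suppose that $b<1$, and set*
$$H=\left\lceil\frac1{1-b}\ln\Big(2+\frac{128\,\alpha\eta\,\kappa^9}{R(1-b)\sqrt{1-\beta_2}}\Big)\right\rceil .$$
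*Under condition 2 of Theorem 1, there is an instance on which the error exceeds $\varepsilon$ with probability at least $3/4$. Hence linear speedup requires $S=O(HS_0)$.*

For FedACT's default gains, $b<1$ is the condition $\rho<\tau$ of its convergence theorem. Its experimental default $\rho=\tau=1/2$ lies on the boundary and is not covered.

**Theorem 3 (Soft modulation preserves acceleration).** *Let $\gamma>0$, $n\ge(\alpha/\gamma)\ln(3J^2)$ and $\beta=4L+2\sigma J^{3/2}/(R\sqrt{Sn})$. For every choice of gains, Algorithm 2 satisfies*
$$\mathbb Ef(\hat x)-f(x^\star)\le\frac{7LR^2}{J^2}+\frac{4\sigma R}{\sqrt{SnJ}} .$$
*For $\kappa\ge2$, it reaches expected error $\varepsilon$ in $O\big(\frac\alpha\gamma\sqrt\kappa\log\kappa+\mu\big)$ rounds.*

## 6 Conclusion

For smooth convex problems with a shared iterate, the worst-case critical batch size is proportional to the trust horizon, up to the limit set by Nesterov's rate. Memory, randomization and per-coordinate step sizes cannot compensate for a short horizon. Hard sign masks fix the horizon at one and so remove the parallel benefit of momentum. Soft modulation is compatible with that benefit when the unapplied part of the update is proposed again.

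## References

- Altschuler, J.; Parrilo, P. 2025. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Mathematical Programming*.
- Arjevani, Y.; Carmon, Y.; Duchi, J.; Foster, D.; Srebro, N.; Woodworth, B. 2023. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*.
- arXiv:2612.38130. 2026. Adaptive gradient descent breaks the silver rate.
- arXiv:2612.38556. 2026. A near optimal stepsize schedule for stochastic gradient method in smooth convex optimization.
- Chang, D.; Yuan, G. 2025. MGUP: A momentum-gradient alignment update policy for stochastic optimization. *NeurIPS*.
- Cotter, A.; Shamir, O.; Srebro, N.; Sridharan, K. 2011. Better mini-batch algorithms via accelerated gradient methods. *NeurIPS*.
- Dekel, O.; Gilad-Bachrach, R.; Shamir, O.; Xiao, L. 2012. Optimal distributed online prediction using mini-batches. *JMLR*.
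- Everett, K.; Paquette, E. 2026. Dynamics of stochastic momentum with sparse updates in high dimensions. arXiv:2605.28961.
- Grimmer, B.; Shen, Q. 2026. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048.
- Guzmán, C.; Nemirovski, A. 2015. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*.
- Jeong, Y.; Hong, Y. 2026. Silver rate is sharp for gradient descent. arXiv:2611.30100.
- Kingma, D.; Ba, J. 2015. Adam: A method for stochastic optimization. *ICLR*.
- Lan, G. 2012. An optimal method for stochastic composite optimization. *Mathematical Programming*.
- Li, S.; et al. 2026. FedACT: Federated adaptive coordinate trust modulation for robust Transformer training under data heterogeneity. arXiv:2607.03763.
- Liang, K.; Chen, L.; Liu, B.; Liu, Q. 2024. Cautious optimizers: Improving training with one line of code. arXiv:2411.16085.
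- Ma, J.; Chen, Y. 2026. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418.
- McCandlish, S.; et al. 2018. An empirical model of large-batch training. arXiv:1812.06162.
- Morwani, D.; Meterez, A.; Nair, P.; Kakade, S. 2026. Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179.
- Nemirovski, A. 1994. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*.
- Nemirovski, A.; Yudin, D. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Seide, F.; et al. 2014. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. *Interspeech*.
- Shallue, C.; et al. 2019. Measuring the effects of data parallelism on neural network training. *JMLR*.
- Wang, Z.; et al. 2026. When and how SignSGD outperforms SGD: A functional scaling law perspective. arXiv:2611.16560.
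- Woodworth, B.; Srebro, N. 2016. Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
- Ye, Y.; Liu, K. 2026. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152.
- Zhang, G.; et al. 2019. Which algorithmic choices matter at which batch sizes? Insights from a noisy quadratic model. *NeurIPS*.

## Appendix A: Details of the Hard Instance

We work with $R=\sqrt{10}$ and $\varepsilon=1/2$, and rescale in Appendix B.3.

### A.1 The Objective

Fix integers $m\ge80$, $\ell\ge1$ and $K\ge M:=m\ell$. Set
$$\nu=\frac1{4K},\qquad\delta=\frac{m\nu}{20},\qquad\lambda=\frac{\delta}{32K},\qquad d=K^{14}.$$
Then $4\nu\le\delta\le1/80$. The space consists of blocks $0,1,\dots,K$, each with $d$ coordinates. Block $0$ is the *bulk*. Let $e=d^{-1/2}\mathbf 1_{\rm bulk}$ and $a(x)=\langle e,x\rangle$.

Sample the following hidden objects independently.

- For each $k\in[K]$, a vector $\psi_k$ supported on block $k$, with independent uniform entries $\pm\sqrt{K/d}$.
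- For each *level* $s\in[K]$, a list of $K^3$ partitions of the bulk. Each partition $\Pi=(\Pi_1,\dots,\Pi_M)$ assigns the coordinates to parts independently and uniformly.

For $i\in[M]$ and $A\subseteq[M]$ with $|A|=\ell$, put
$$e_{\Pi,i}=Md^{-1/2}\mathbf 1_{\Pi_i},\qquad e_{\Pi,A}=\frac1\ell\sum_{i\in A}e_{\Pi,i}.$$
These vectors are nonnegative and have mean $e$. Also $\frac1M\sum_ie_{\Pi,i}=e$. Call the hidden objects *balanced* if $\langle e_{\Pi,i},e\rangle\le2$ for all $\Pi$ and $i$.

The next two functions handle queries of unbounded norm:
$$\omega(x)=K^{-5}\|x\|,\qquad h_k(x)=\big(2K^2(K+1-k)\,\omega(x)-8K\delta\big)_+ .$$
Write $\Lambda_k(x)=h_k(x)-\langle\psi_k,x\rangle$. Let $F$ be the maximum of $0$ and the following convex *pieces*:
$$
\begin{aligned}
B(x)&=1-a(x),\\
D_k(x)&=1+a(x)+\omega(x)-2k\nu-\delta+\Lambda_k(x),\\
W_{k,\Pi,A}(x)&=1+\langle e_{\Pi,A},x\rangle-2s\nu-(k-s+2)\delta+\Lambda_k(x),\\
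Z_{\Pi,i}(x)&=\langle e_{\Pi,i},x\rangle-2 .
\end{aligned}
$$
Here $k\in[K]$, $s$ is the level of $\Pi$, and $W_{k,\Pi,A}$ is present only when $s\le k$. The objective is the Moreau envelope
$$f(x)=\min_y\Big\{F(y)+\frac{\|y-x\|^2}{2\lambda}\Big\}.$$
A piece is *low at $x$* if its value there is at most $F(x)-\delta/2$. Let $g^-(x)$ equal the positive part of $-\nabla f(x)$ on the bulk, and zero elsewhere.

**Lemma 1 (Properties of the objective).** *For balanced hidden objects:*

1. *$f$ is convex and $(1/\lambda)$-smooth, $f\ge F-\delta/16$, and $\min f=0$ is attained at a point of norm $\sqrt{10}$.*
2. *Deleting pieces that are low at $x$ changes neither $f(x)$ nor $\nabla f(x)$.*
3. *$\|g^-(x)\|\le1+1/K$. If $B$ is low at $x$, then $\|g^-(x)\|\le1/K$.*

*Proof.* The functions $h_k$ and $\omega+h_k$ are Lipschitz with constant at most $(1+2K^3)K^{-5}\le1/K$. Balance gives $\|e_{\Pi,i}\|^2\le2M$ and $\|e_{\Pi,A}\|^2\le2m$. The vector $\psi_k$ is orthogonal to the bulk and has $\|\psi_k\|^2=K$. Hence every piece is $G$-Lipschitz with $G=2\sqrt K$.

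We use the standard facts that the envelope is convex and $(1/\lambda)$-smooth, and that its minimizing point $y$ satisfies $\nabla f(x)=(x-y)/\lambda\in\partial F(y)$. Thus $\|x-y\|\le\lambda G$. The Lipschitz bound also gives $f\ge F-\lambda G^2/2=F-\delta/16$.

Let $x^\star=e+\frac3K\sum_k\psi_k$. Then $\|x^\star\|^2=10$, $h_k(x^\star)=0$ and $\langle\psi_k,x^\star\rangle=3$. Every piece is at most zero at $x^\star$, which proves part 1.

Since $2\lambda G^2=\delta/4$, a piece that is low at $x$ does not attain the maximum at $y$. The set $\partial F(y)$ is the convex hull of the subdifferentials of the pieces that do attain it. Deleting low pieces therefore preserves $F(y)$ and the optimality condition at $y$, which proves part 2.

On the bulk, the gradient of $B$ is $-e$. A subgradient of any other piece is a nonnegative vector plus a vector of norm at most $1/K$. Taking convex combinations proves part 3. ∎

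**Lemma 2 (Far and near points).** *For $1\le n<K$ and any $x$, one of the following holds:*

- *(far) $h_n(x)-h_k(x)\ge4\delta+4\omega(x)$ for all $k>n$;*
- *(near) $\omega(x)\le4\delta/K$, and $h_k(x)=0$ for all $k>n$.*

*Proof.* The values $h_k(x)$ are nonincreasing in $k$. If $h_{n+1}(x)>0$, then $2K^2\omega>8\delta$, so $h_n-h_{n+1}=2K^2\omega\ge4\delta+4\omega$. Otherwise $2K^2(K-n)\omega\le8K\delta$, which gives the near case. ∎

Note that $4\delta/K\le\nu/4\le\delta/16$.

### A.2 The Oracle

Round $t$ is *active* if $\|g^-(x_t)\|>1/K$. Set $(g^\sharp,g^\flat)=(g^-(x_t),0)$ in active rounds, and $(g^\sharp,g^\flat)=(0,g^-(x_t))$ otherwise.

In every round, each client $i$ has three independent random variables: a uniform index $I_i\in[M]$, and coins $\zeta_i,\zeta_i'\in\{0,1\}$ with means
$$q=\frac1{2SH},\qquad q'=\frac4{SK^2}.$$
In an active round the oracle uses a partition $\Pi$, and a client with $\zeta_i=1$ is said to *release* the part $\Pi_{I_i}$. The partition is selected before the coins are tossed, as follows.

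- If a release occurred in one of the previous $H-1$ rounds, keep the current partition.
- Otherwise, *draw* a uniform partition from the list of level $s$. Here $s$ is the least element of $[K]$ with $a(x_t)+\omega(x_t)\le s\nu$, or $s=K$ if there is none.

Client $i$ returns
$$
g_{i,t}=\nabla f(x_t)+\Big(\mathbf 1-\frac{M\zeta_i}{q}\mathbf 1_{\Pi_{I_i}}\Big)\odot g^\sharp+\Big(1-\frac{\zeta'_i}{q'}\Big)\Big(g^\flat+\frac eK\Big).\tag{3}
$$
The middle term is zero in inactive rounds. For $H=1$, the oracle never keeps a partition.

**Lemma 3 (Properties of the oracle).** *For balanced hidden objects, Assumption 1 holds with variance bound $5SHM$. If $\zeta_i'=0$, then $g_{i,t}$ is strictly positive on every bulk coordinate that client $i$ does not release in round $t$.*

*Proof.* Given the past and $\Pi$, the two noise terms in (3) are independent and have mean zero. Their second moments are at most $(M/q)(1+1/K)^2\le4SHM$ and $(2/K)^2/q'=S$. If $\zeta'_i=0$, then on unreleased bulk coordinates (3) equals $\nabla f(x_t)+g^-(x_t)+e/K$, which is strictly positive. ∎

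## Appendix B: Proof of the Lower Bound

Until the parameters are chosen in B.3, assume that
$$T\le K/4,\qquad 2^\ell\ge\frac{2^{10}K}{HM}.\tag{4}$$

### B.1 The Clock and the Simulated Run

Order releases by round and then by client. A release is *excess* if at least $\ell$ releases precede it since the latest draw. Let $E_t$ count the excess releases before round $t$. Define
$$b_t=\sum_{t'<t}\|p^{\rm un}_{t'}\|+\frac{4E_t}{M},\qquad n_t=t+\Big\lfloor\frac{4b_t}{\nu}\Big\rfloor,\qquad n_0=0 .$$
The *clock* $n_t$ is strictly increasing, and is determined once $x_t$ has been chosen. For $t_0<t$,
$$\frac{4(b_t-b_{t_0})}{\nu}<(n_t-t+1)-(n_{t_0}-t_0)\le n_t-n_{t_0}.\tag{5}$$

Call a piece *hidden in round $t$* if it has index $k>n_t$, or if it involves a partition not drawn before round $t$.

The *simulated run* uses the same algorithm, hidden objects and coins as the real run. In each round it deletes the hidden pieces from $F$ before forming the envelope and applying the oracle rule. It stops if $n_t\ge K$.

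Let $\mathcal G$ be the event that the following statements hold for the simulated run.

- **(G1)** The hidden objects are balanced.
- **(G2)** At every query $x_t$,
$$|\langle\psi_k,x_t\rangle|\le\omega(x_t),\qquad|\langle e_{\Pi,i},x_t\rangle-a(x_t)|\le\omega(x_t)$$
for all $k\ge n_t$, all $i$, and all $\Pi$ not drawn before round $t$. If the run finishes, then also $|\langle\psi_K,\hat x\rangle|\le\omega(\hat x)$.
- **(G3)** No partition is drawn twice, and all coins $\zeta'_i$ are zero.
- **(G4)** There are at most $M/512$ excess releases.

**Lemma 4 (The good event).** $\Pr(\mathcal G)\ge3/4$.

*Proof.* Expose each hidden object when the simulated run first uses it. When $x_t$ is chosen, only the previously drawn partitions and the vectors $\psi_k$ with $k\le n_{t-1}<n_t$ have been exposed. Conditionally on the run so far, the other objects have their original distribution. If the run finishes, $\psi_K$ is never exposed.

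For a fixed $x\ne0$, Hoeffding's inequality gives
$$
\begin{aligned}
\Pr\big[|\langle\psi_k,x\rangle|>\omega(x)\big]&\le2\exp\big(-dK^{-10}/(2K)\big),\\
\Pr\big[|\langle e_{\Pi,i}-e,x\rangle|>\omega(x)\big]&\le2\exp\big(-2dK^{-10}/M^2\big).
\end{aligned}
$$
Both bounds are at most $2\exp(-K^2/2)$. Apply them to the queries, to $\hat x$, and to $x=e$. There are at most $K$ points and $2K^5$ functionals. Hence (G1) or (G2) fails with probability at most $4K^6\exp(-K^2/2)<1/100$.

Condition (G3) fails with probability at most $T^2/K^3+TSq'\le2/K\le1/40$.

Consecutive releases after the same draw are at most $H-1$ rounds apart. An excess release therefore ends a sequence of $\ell+1$ distinct (round, client) pairs with $\zeta=1$, in which each pair has at most $SH$ possible predecessors. By (4), the expected number of such sequences is at most
$$TS(SH)^\ell q^{\ell+1}=\frac{T\,2^{-\ell}}{2H}\le 2^{-13}M .$$
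By Markov's inequality, (G4) fails with probability at most $1/16$. The three failure probabilities sum to less than $1/4$. ∎

### B.2 Hidden Pieces Stay Hidden

We work on $\mathcal G$ and use the following induction hypothesis.

**(I$_t$)** The real and simulated runs agree up to the choice of $x_t$. Every partition drawn in a round $t_0<t$ has a level $s$ satisfying
$$s\le n_{t_0},\qquad a(x_{t_0})+\omega(x_{t_0})\le s\nu .$$

The hypothesis (I$_1$) is trivial. In the next two lemmas, assume (I$_t$) and $n:=n_t<K$. Functions without an argument are evaluated at $x_t$, and
$$V=1+a-2n\nu .$$

**Lemma 5 (Fast progress creates a lead).** *If $\omega\le\nu/4$ and $a+\omega>n\nu$, then $F\ge V+\delta$.*

*Proof.* Suppose first that no partition was drawn before round $t$. By Lemma 3 and (G3), every increase of a bulk coordinate so far was untrusted. Then $a\le b_t<n\nu/4$, which contradicts the hypotheses.

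So let $\Pi$ be the latest partition drawn before round $t$. Let $t_0$ be the round of that draw and $s$ its level. By (I$_t$), $n-s\ge1$. Write
$$\Delta=x_t-x_{t_0},\qquad u=\langle e,\Delta\rangle,\qquad\omega_0=\omega(x_{t_0}).$$
The hypotheses and (I$_t$) give
$$u>(n\nu-\omega)-(s\nu-\omega_0)\ge\tfrac34(n-s)\nu+\omega_0 .\tag{6}$$
By (G3), $\Pi$ was not drawn before round $t_0$. So (G2) gives
$$|\langle e_{\Pi,i},x_{t_0}\rangle-a(x_{t_0})|\le\omega_0\quad\text{for all }i.\tag{7}$$

If $Z_{\Pi,i}\ge V+\delta$ for some $i$, we are done. Otherwise $\langle e_{\Pi,i},x_t\rangle\le a+4$ for all $i$, and (7) yields
$$\langle e_{\Pi,i},\Delta\rangle\le u+\omega_0+4\quad\text{for all }i.\tag{8}$$

Choose a set $A$ of $\ell$ parts that contains all non-excess releases of rounds $t_0,\dots,t-1$. Let $X$ consist of the parts outside $A$ that were released in these rounds. Then
$$\chi:=\frac{|X|}{M}\le\frac{E_t-E_{t_0}}{M}\le\frac1{512}.$$

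No release occurred in the $H-1$ rounds before $t_0$. On bulk coordinates outside the parts in $A\cup X$, all client gradients from round $\max\{1,t_0-H+1\}$ to round $t-1$ are therefore strictly positive. Every increase of such a coordinate in steps $t_0,\dots,t-1$ is untrusted. Since $\|e\|=1$, these coordinates contribute at most $\sum_{t'=t_0}^{t-1}\|p^{\rm un}_{t'}\|$ to $u$.

Split $u=\frac1M\sum_i\langle e_{\Pi,i},\Delta\rangle$ over $A$, $X$ and the remaining parts. Using (8), and then (5) with $s\le n_{t_0}$,
$$
\begin{aligned}
u&\le\frac1m\langle e_{\Pi,A},\Delta\rangle+\chi(u+\omega_0)+(b_t-b_{t_0})\\
&\le\frac1m\langle e_{\Pi,A},\Delta\rangle+\chi(u+\omega_0)+\frac{(n-s)\nu}{4}.
\end{aligned}
$$
By (6), $\omega_0\le u$. Combining the last display with (7) and (6), the lead of $A$ over the mean satisfies
$$
\begin{aligned}
\langle e_{\Pi,A},x_t\rangle-a
&\ge\langle e_{\Pi,A},\Delta\rangle-u-\omega_0\\
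&\ge m\Big[\Big(1-2\chi-\frac2m\Big)u-\frac{(n-s)\nu}4\Big]\\
&\ge\frac{m(n-s)\nu}4=5(n-s)\delta .
\end{aligned}
$$
Finally, $\Lambda_n\ge-\omega\ge-\delta/16$ by (G2). Therefore
$$W_{n,\Pi,A}\ge V+5(n-s)\delta-(n-s+2)\delta-\delta/16\ge V+\delta .\qquad∎$$

**Lemma 6 (Induction step).** *Every piece that is hidden in round $t$ is low at $x_t$. If $a+\omega>n\nu$, then $B$ is low at $x_t$. Consequently, the two runs agree through round $t$, and (I$_{t+1}$) holds if $t<T$.*

*Proof.* By (G2) and Lemma 2,
$$\Lambda_k-\Lambda_n\le2\omega-(h_n-h_k)\le\delta/2\qquad(k>n).\tag{9}$$
Also,
$$D_n\ge V-\delta+h_n,\qquad B=V-2(a-n\nu).\tag{10}$$

*Partitions not yet drawn.* For such a partition, (G2) and $\delta\ge2\nu$ give
$$W_{k,\Pi,A}-D_k\le2(k-s)\nu-(k-s+1)\delta\le-\delta .$$
Moreover, $Z_{\Pi,i}\le a+\omega-2$, while $D_n\ge a+\frac12-\delta+h_n$. Lemma 2 gives $\omega\le h_n+1$, so $Z_{\Pi,i}\le D_n-\delta$. All these pieces are low.

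*Drawn partitions, with $k>n$.* By (I$_t$), the level of $\Pi$ is below $n$, so the piece $W_{n,\Pi,A}$ exists. By (9), $W_{k,\Pi,A}\le W_{n,\Pi,A}-\delta/2$. These pieces are low.

It remains to treat $B$ and the pieces $D_k$ with $k>n$.

*Far case.* We have $D_k-D_n\le2\omega-(h_n-h_k)\le-\delta$, so $D_k$ is low. If $a+\omega>n\nu$, then (10) and $h_n\ge4\delta+4\omega$ give $B<V+2\omega\le D_n-\delta$, so $B$ is low.

*Near case.* Here $\omega\le\nu/4$, and $D_k\le V-\delta+2\omega\le V-\delta/2$. If $a+\omega\le n\nu$, then $B\ge V$, so $D_k$ is low. If $a+\omega>n\nu$, then Lemma 5 gives $F\ge V+\delta$, while $B<V+2\omega\le V+\delta/2$. So both $D_k$ and $B$ are low.

By Lemma 1(2), the two runs have the same value and gradient at $x_t$, and hence the same oracle response. If the round is active, then $B$ is not low, by Lemma 1(3). Thus $a+\omega\le n\nu$, and a partition drawn in this round has level $s\le n$ with $a+\omega\le s\nu$. ∎

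### B.3 The Round Lower Bound

**Proposition 1.** *Under (4), for every algorithm there are balanced hidden objects for which, with probability at least $3/4$, either $f(\hat x)>1/2$ or $U_H>\sqrt{10}/128$.*

*Proof.* Suppose that $\mathcal G$ holds and that the real run has $U_H\le\sqrt{10}/128$. Whenever (I$_t$) holds, (G4) gives
$$n_t\le\frac K4+16K\cdot\frac{\sqrt{10}+1}{128}<K .$$
By Lemma 6 and induction, the two runs agree to the end. By (G2),
$$F(\hat x)\ge\frac{B(\hat x)+D_K(\hat x)}2\ge1-K\nu-\frac\delta2=\frac34-\frac\delta2 .$$
Lemma 1 then gives $f(\hat x)>1/2$.

By Lemma 4, with probability at least $3/4$ the hidden objects are balanced and the stated alternative holds. Averaging over the hidden objects yields a fixed balanced choice with the same guarantee. ∎

**Proof of Theorem 1.** Replace $f$ by $x\mapsto2\varepsilon f(\sqrt{10}\,x/R)$, and rescale the oracle accordingly. This preserves signs. It turns the radius into $R$, the error threshold into $\varepsilon$, and the threshold for $U_H$ into $R/128$. The rescaled instance is admissible provided that
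$$\frac1\lambda\le\frac\kappa{20},\qquad 200HM\le\mu.\tag{11}$$

*Part 1.* Take $K=\lfloor\sqrt{\kappa/2560}\rfloor$. For small $c$, we have $K\ge80T$. Keep the definitions of $d,\psi_k,\omega,h_k,\Lambda_k$ and $\lambda$, but set $\delta=1/(4K)$ and
$$F=\max\Big\{0,\ \max_{k\in[K]}\big(1+\omega-k\delta+\Lambda_k\big)\Big\}.$$
Use exact gradients and the clock $n_t=t$. Then $1/\lambda=128K^2\le\kappa/20$.

The proofs of Lemma 1(1), Lemma 1(2) and Lemma 2 apply unchanged, as does the concentration argument for the vectors $\psi_k$. So with probability at least $3/4$, inequality (9) holds in every round, and every piece with $k>t$ is low at $x_t$. On this event the two runs agree, $F(\hat x)\ge1-K\delta=3/4$, and $f(\hat x)>1/2$. Averaging fixes an instance.

*Part 2.* Set
$$\ell=12+\lceil\log_2r\rceil,\qquad m=\Big\lfloor\frac{\mu}{10^6H\ell}\Big\rfloor,\qquad K=\Big\lfloor\sqrt{\frac{\kappa m}{51200}}\Big\rfloor .$$
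Note that $\ell=O(\ln 2r)$. If $m<80$, then $\mu\sqrt{r/\ell}=\sqrt{\kappa\mu/(H\ell)}=O(\sqrt\kappa)$, and the construction of part 1 applies for small $c$. So assume that $m\ge80$.

Both conditions in (11) hold, since $1/\lambda=2560K^2/m$ and $M\le\mu/(10^6H)$. From $\ell\le13r$ we get
$$m\ell^2\le\frac{13r\mu}{10^6H}\le\frac{\kappa}{51200}.$$
Thus $M^2\le\kappa m/51200$, and so $M\le K$. Next, $m\ge\mu/(2\cdot10^6H\ell)$ gives
$$\Big(\frac K{HM}\Big)^2\le\frac{\kappa}{51200\,H^2m\ell^2}\le\frac{40r}{\ell}\le4r .$$
Since $2^\ell\ge2^{12}r$, the second condition in (4) holds. Finally, $K=\Omega(\mu\sqrt{r/\ell})$, so $T\le K/4$ for small $c$. Proposition 1 applies.

In both parts $K\le\kappa$, so the dimension $(K+1)K^{14}$ is at most $\kappa^{16}$. The two runs agree on $f(x_t)$ and $\nabla f(x_t)$, so the argument is unchanged if the algorithm observes these quantities. ∎

## Appendix C: Proofs of the Upper Bounds and Corollaries

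Write $f^\star=f(x^\star)$ and $A_k=k(k+1)/2$. The following estimate is standard (Lan 2012).

**Lemma 7 (Accelerated recursion).** *Suppose that $x^\star\in Q$, and let $\xi_k=G_k-\nabla f(w_k)$. Then (1) satisfies*
$$A_J\big(f(\bar v_J)-f^\star\big)+\frac\beta2\|v_J-x^\star\|^2\le\frac\beta2\|v_0-x^\star\|^2+\sum_{k=1}^J\Big(\frac{k^2\|\xi_k\|^2}{\beta}-k\langle\xi_k,v_{k-1}-x^\star\rangle\Big).$$

*Proof.* Let $z_k=v_k-v_{k-1}$, so that $\bar v_k-w_k=\theta_kz_k$. We have $A_k\theta_k=k$, $A_k(1-\theta_k)=A_{k-1}$ and $A_k\theta_k^2\le2$. Smoothness and convexity at $w_k$ give
$$A_k\big(f(\bar v_k)-f^\star\big)\le A_{k-1}\big(f(\bar v_{k-1})-f^\star\big)+k\langle\nabla f(w_k),v_k-x^\star\rangle+L\|z_k\|^2 .$$
The projection step gives
$$k\langle G_k,v_k-x^\star\rangle\le\frac\beta2\big(\|v_{k-1}-x^\star\|^2-\|v_k-x^\star\|^2-\|z_k\|^2\big).$$
Since $\beta\ge4L$,
$$(L-\beta/2)\|z_k\|^2-k\langle\xi_k,z_k\rangle\le k^2\|\xi_k\|^2/\beta .$$
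Combine the three inequalities and sum over $k$. ∎

**Proof of Theorem 2.** Within a block, let $\mathcal C_k$ be the convex cone generated by $-G_1,\dots,-G_k$. The identity
$$v_k-\bar v_k=(1-\theta_k)\big(v_{k-1}-\bar v_{k-1}-kG_k/\beta\big)$$
shows by induction that $v_k-\bar v_k\in\mathcal C_k$. Also $\bar v_k-w_k\in\mathcal C_k$. The next query is $\bar v_k+\theta_{k+1}(v_k-\bar v_k)$, or $v_k$ at the end of a block. Every $p_t$ is therefore a nonnegative combination of client gradients from the last $H$ rounds, so $U_H=0$.

Take expectations in Lemma 7 and sum over the $T/H$ blocks. The distance terms telescope, the inner products have mean zero, and $\mathbb E\|\xi_k\|^2\le\sigma^2/S$. By convexity and $A_H\ge H^2/2$,
$$\mathbb Ef(\hat x)-f^\star\le\frac{\beta R^2}{HT}+\frac{2H\sigma^2}{S\beta}.$$
Substituting $\beta$ proves the bound. ∎

**Proof of Corollary 1.** Suppose that $T\le C_0\mu$ rounds suffice at batch size $S$. Part 1 of Theorem 1 gives $c\sqrt\kappa<C_0\mu=C_0\kappa S_0/S$, so $S=O(\sqrt\kappa\,S_0)$. If $r\ge1$, part 2 gives $r/\ln(2r)<(C_0/c)^2$. Hence $r=O(1)$, that is, $S=O(HS_0)$.

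Conversely, let $H'=\min\{H,\lfloor\sqrt\kappa\rfloor\}$ and $S=\lfloor H'S_0\rfloor\ge H'S_0/2$. Then $\mu\ge\kappa/H'\ge H'$. By Theorem 2 with block length $H'$, the expected error is at most $\varepsilon/3$ after $O(H'+\kappa/H'+\mu)=O(\mu)$ rounds, and $U_H\le U_{H'}=0$. Markov's inequality completes the proof. ∎

**Proof of Corollary 2.** Put $\Gamma=\alpha/\big((1-b)\sqrt{1-\beta_2}\big)$. We show that every $H$-untrusted coordinate satisfies $|p_{t,j}|\le\eta\Gamma b^H$. Fix such a coordinate and omit its index.

For Adam, let $\bar g_t$ be the mean client gradient, and let $m_t,v_t$ be the two moment estimates. Then $|\bar g_{t-k}|\le\sqrt{v_t/((1-\beta_2)\beta_2^k)}$. All gradients in the window have the sign opposite to $m_t$, so
$$|m_t|\le(1-\beta_1)\sum_{k\ge H}\beta_1^k|\bar g_{t-k}|\le\frac{(1-\beta_1)\sqrt{v_t}\;b^H}{(1-b)\sqrt{1-\beta_2}} .$$
Bias correction enlarges $|m_t|$ by at most $1/(1-\beta_1)$ and does not decrease $v_t$. The claim follows.

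For FedACT with one local step, $p_t=\eta_tP_t$, where $P_0=0$ and
$$P_t=\frac1S\sum_i\phi_{i,t}\Big((1-\rho)\frac{g_{i,t}}{\sqrt{\hat v_{i,t}}+\epsilon}+\rho P_{t-1}\Big),\qquad\hat v_{i,t}\ge(1-\beta_2)g_{i,t}^2 .$$
Here $\epsilon$ is Adam's stabilizing constant. By induction, $|P_{t'}|\le\Gamma$ for all $t'$. Let $\varsigma$ be the sign of $P_t$. Throughout the window, $\varsigma g_{i,t'}<0$, so $\varsigma P_{t'}\le b(\varsigma P_{t'-1})_+$. Iterating gives $|P_t|\le\Gamma b^H$.

In Theorem 1, $T\le\kappa$ and the dimension is at most $\kappa^{16}$. Therefore
$$U_H\le\kappa^9\eta\Gamma\exp\big(-(1-b)H\big)\le R/128,$$
and the error alternative of Theorem 1 must hold. The bound on $S$ follows as in Corollary 1. ∎

**Proof of Theorem 3.** While the target is $w_k$, update (2) multiplies each coordinate of $x_t-w_k$ by a number in $[0,1-\gamma/\alpha]$. So $n$ rounds reduce the distance to the target by a factor of at least $3J^2$. All targets lie in $Q$. By induction on $k$, this distance is at most $3R$ when the target is set, and at most $R/J^2$ from $n$ rounds later.

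Hence $\xi_k=\xi_k'+\xi_k''$, where $\|\xi_k'\|\le LR/J^2$ and $\xi_k''$ is an average of martingale differences. Given the history when $w_k$ is set, $\xi''_k$ has mean zero and second moment at most $\sigma^2/(Sn)$. Lemma 7, together with $\|v_{k-1}-x^\star\|\le2R$, gives
$$\mathbb Ef(\bar v_J)-f^\star\le\frac{\beta R^2}{J^2}+\frac{4J}{\beta}\Big(\frac{\sigma^2}{Sn}+\frac{L^2R^2}{J^4}\Big)+\frac{2LR^2}{J^2}.$$
Substituting $\beta$ proves the stated bound. For the round count $T=2nJ$, take
$$J=\lceil\sqrt{14\kappa}\,\rceil,\qquad n=\big\lceil\max\{(\alpha/\gamma)\ln(3J^2),\,64\mu/J\}\big\rceil .\qquad∎$$

**Remark 1 (Size of the untrusted budget).** When $Q$ is the ball of radius $R$, recursion (1) satisfies $\|w_{k+1}-w_k\|\le2R(\theta_k+\theta_{k+1})$. The unmodulated accelerated method therefore attains the optimal rate with total path length $O(R\log T)$. The allowance $R/128$ in Theorem 1 is thus optimal up to a logarithmic factor.

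## Appendix D: Limitations and Future Work

**Beyond the Critical Batch Size.** The threshold in Corollary 1 is tight, but we have not shown that the overhead $\sqrt{r/\log 2r}$ is tight for large $r$. Without noise, Theorem 1 gives only the classical bound. It does not decide whether sign-consistent per-coordinate steps can attain Nesterov's rate with exact gradients.

**Local Steps.** All clients in our model query a shared iterate. Several local steps followed by averaging produce several trajectories, and Lemma 5 does not cover that setting.

**The Oracle.** The hard oracle satisfies the conditional unbiasedness and variance assumptions used by Li et al. (2026) and by our upper bounds. For $H\ge2$ it keeps state between rounds. We do not claim that its samples are gradients of convex client losses.

**Worst-Case Scope.** The construction is high-dimensional and nonquadratic, and its noise is strongly skewed. It does not exclude gains from hard masks under symmetric noise, on structured problems, or with decoupled weight decay. Theorem 3 concerns Algorithm 2 and is not a convergence guarantee for FedACT itself.
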